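# Note on the cost of recursivity for conditional quantiles of functional ergodic data

Claude

*Autonomous unpublished manuscript*

*Note sur le coût de la récursivité pour les quantiles conditionnels de données fonctionnelles ergodiques*

**Abstract.** We compare the recursive kernel quantile estimator of Benziadi, Laksaci and Tebboune with the classical one when the covariates are only stationary and ergodic. The responses are conditionally independent with a law that is $\beta$-Hölder in the covariate, the kernel is of box type, and the bandwidths are nonrandom. We construct a strongly mixing sequence of Brownian curves on which the classical estimator converges almost completely at the minimax rate $(\log n)^{-\beta/2}$, while no bandwidth sequence gives the recursive one an almost complete rate $o((\log\log n)^{-\beta/2})$. For logarithmic rates this loss is the largest possible, and the mixing exponent of the example is critical. For almost sure convergence, recursivity costs at most the replacement of $n$ by $n^{1/4}$, and the exponent $1/4$ is optimal.

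**Résumé.** Pour des covariables stationnaires ergodiques, des réponses conditionnellement indépendantes de loi höldérienne, un noyau de type boîte et des fenêtres déterministes, nous comparons les estimateurs récursif et classique du quantile conditionnel. Au pire, une vitesse presque complète $(\log n)^{-\gamma}$ devient $(\log\log n)^{-\gamma}$, et une vitesse presque sûre $u_n$ devient $u_{\lceil n^{1/4}\rceil}$. La première perte est atteinte et l'exposant $1/4$ est optimal.

## Version française abrégée

On note $\widehat t_n$ et $\widetilde t_n$ les estimateurs récursif et classique du quantile conditionnel $t$. Sous les hypothèses (A1)–(A3) de la section 3, le premier résultat s'énonce ainsi dans le cas brownien, au point $x=0$.

**Théorème.** *Il existe une suite stationnaire de courbes browniennes, de coefficients de mélange fort $O(1/m)$, un modèle à bruit gaussien et $c>0$ tels que $\widetilde t_n-t=O_{\rm a.co.}((\log n)^{-\beta/2})$ pour une fenêtre convenable, alors que, pour toute suite déterministe de fenêtres,*
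$$\sum_n\mathbb P\big(\widehat t_n-t>c(\log\log n)^{-\beta/2}\big)=\infty .$$

Le théorème 2 montre que cet exemple est extrémal. Le théorème 3 traite la convergence presque sûre.

## 1. Introduction

Consider a stationary sequence $(X_i,Y_i)_{i\ge1}$, with $X_i$ in a semi-metric space $(\mathcal F,d)$ and $Y_i$ real. Fix $x\in\mathcal F$ and $\alpha\in(0,1)$. Let $t=t_\alpha(x)$ be the $\alpha$-quantile of the conditional distribution function $F^x$, and put $D_i=d(x,X_i)$. A kernel $K$ and bandwidths $b_1,\dots,b_n$ define
$$\widehat F(y)=\frac{\sum_{i\le n}K(D_i/b_i)\mathbf 1_{\{Y_i\le y\}}}{\sum_{i\le n}K(D_i/b_i)},\qquad \widehat t=\inf\{y:\widehat F(y)\ge\alpha\},\tag{1}$$
with $0/0=0$ and $\inf\emptyset=+\infty$. The *classical* estimator $\widetilde t_n$ takes $b_1=\dots=b_n=h_n$. The *recursive* estimator $\widehat t_n$ takes $b_i=a_i$, where $(a_i)$ does not depend on $n$. Bandwidths are always positive and nonrandom here, but need not be monotone.

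Laksaci et al. [10] studied $\widetilde t_n$ for functional covariates. Benziadi, Laksaci and Tebboune [3] gave an almost complete rate for $\widehat t_n$ in an ergodic setting related to that of Laïb and Louani [9]. In the comparisons known to us, recursivity changes only the constants. See Roussas and Tran [13] in finite dimension, Amiri et al. [1] for independent curves, and Merai [12] for quantiles of independent real data. Amiri and Thiam [2] reach the same conclusion for curves with mixing coefficients $O(m^{-\rho})$, $\rho>2$, under a condition on joint small-ball probabilities. The lower bounds of Mas [11] and of Chowdhury and Chaudhuri [4] concern independent curves and do not separate the two methods. Neither does the ergodic counterexample of Györfi and Lugosi [7], which is directed at a classical kernel estimator.

We ask how far the result of [3] can be extended to data that are merely ergodic. We compare the two estimators on the *same* process and allow each of them bandwidths tuned to its law. For logarithmic almost complete rates, the worst case is that $n$ is replaced by $\log n$ (Theorems 1 and 2). For almost sure rates, $n$ is replaced at worst by $n^{1/4}$, and no larger power is always attainable (Theorem 3). To our knowledge, these separations are new.

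Section 2 describes the data. Section 3 contains the theorems and derives them from three lemmas, which are proved in the Appendix. Section 4 draws the consequences for [3].

## 2. The ergodic framework

A *design* is a strictly stationary ergodic sequence $X=(X_i)$ such that $\mathbb P(D_1=0)=0$ and $\phi(r):=\mathbb P(D_1<r)>0$ for all $r>0$. We write $\alpha_X(m)$ for its strong mixing coefficients, and
$$N_n(r)=\#\{i\le n:D_i<r\}.$$
The notation $Z_n=O_{\rm a.co.}(u_n)$ means that $\sum_n\mathbb P(|Z_n|>Cu_n)<\infty$ for some $C$. The notation $Z_n=O_{\rm a.s.}(u_n)$ means that, for some nonrandom $C$, almost surely $|Z_n|\le Cu_n$ for all large $n$.

Let $\mathfrak F_i$ be the $\sigma$-field generated by the first $i$ pairs. Besides $\phi>0$, hypothesis (H1) of [3] has two parts:

- (ii) $0<\mathbb P(D_i<r\mid\mathfrak F_{i-1})\le\phi_i(r)$, where $\phi_i$ is nonrandom and $\phi_i(0+)=0$;
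- (iii) for every positive sequence $(r_i)$, $\ \sum_{i\le n}\mathbb P(D_i<r_i\mid\mathfrak F_{i-1})\big/\sum_{i\le n}\phi(r_i)\to1$ almost completely.

Read literally, these conditions force the $D_i$ to be independent. Indeed, fix $i$ and $r_i=r$, and choose the other radii so that $\sum_{j\ne i}\phi_j(r_j)\le\epsilon$. Both series in (iii) converge, so their sums are almost surely equal. Hence $|\mathbb P(D_i<r\mid\mathfrak F_{i-1})-\phi(r)|\le\epsilon$ for every $\epsilon>0$. A result for general ergodic data must therefore do without (iii). Our two examples satisfy (ii).

## 3. Hypotheses and results

Fix $\beta\in(0,1]$ and put $V_i=\min(D_i,1)^\beta$. The letters $c,C$ denote positive nonrandom constants. We assume throughout:

**(A1)** Given $X$, the $Y_i$ are independent, and $Y_i$ has distribution function $F^{X_i}$.

**(A2)** $F^x$ has a density bounded away from zero on an interval $[t-\delta,t+\delta]$. On this interval, $|F^{x'}-F^x|\le Cd(x,x')^\beta$ for all $x'$ near $x$.

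**(A3)** $\kappa\mathbf 1_{(0,1)}\le K\le\mathbf 1_{(0,1)}$ for some $\kappa>0$.

Condition (A1) is the sampling scheme of Kulkarni and Posner [8], and is a special case of the scheme in [3]. Conditions (A2) and (A3) follow from (H2) and (H3) of [3], after rescaling $K$.

A *model* is a family $(F^{x'})$ satisfying (A2). The *reference model* is
$$Y_i=V_i+\xi_i,$$
where the $\xi_i$ are i.i.d. Gaussian, independent of $X$, with variance $1$ and $\alpha$-quantile $0$. It has $t=0$ and satisfies (H2) of [3].

Let $u_n>0$ be nonincreasing with limit $0$. A design has *classical a.co. rate* $u_n$ if, in the reference model, $\widetilde t_n-t=O_{\rm a.co.}(u_n)$ for some $(h_n)$. A *classical a.s. rate* is defined in the same way.

Some statements use a small-ball condition on the marginal law $\mu$ of the design:

**(S)** $\phi$ is continuous and $\log(1/\phi(r))\asymp r^{-\tau}$ as $r\to0$, for some $\tau>0$.

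In that case we put $\gamma=\beta/\tau$. Wiener measure on $C[0,1]$, with the uniform norm and $x=0$, satisfies (S) with $\tau=2$.

**Theorem 1.** *Let $\mu$ satisfy (S). There is a design with marginal $\mu$ and $\alpha_X(m)\le4/m$, satisfying (H1)(ii), with the following properties.*

*(a) For a suitable $(h_n)$ and every model, $\widetilde t_n-t=O_{\rm a.co.}((\log n)^{-\gamma})$.*

*(b) In the reference model there is $c>0$ such that, for every sequence $(a_i)$,*
$$\sum_{n\ge3}\mathbb P\big(\widehat t_n-t>c(\log\log n)^{-\gamma}\big)=\infty .$$

Neither the size of this gap nor the mixing exponent can be increased.

**Theorem 2.** *(a) Let a design have classical a.co. rate $u_n$, and put $k_n=\lceil u_n^{-2}\rceil$. For a suitable $(a_i)$ and every model,*
$$\widehat t_n-t=O_{\rm a.co.}(v_n),\qquad v_n=u_n+\frac1{k_n}\sum_{i\le k_n}u_i .$$
*In particular, $u_n\asymp(\log n)^{-\gamma}$ gives $v_n\asymp(\log\log n)^{-\gamma}$.*

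*(b) Let a design satisfy (S) and $\alpha_X(m)=O(m^{-1-\epsilon})$ for some $\epsilon>0$. For a suitable $(a_i)$ and every model, $\widehat t_n-t=O_{\rm a.co.}((\log n)^{-\gamma})$.*

Almost sure rates obey a different law.

**Theorem 3.** *(a) Let a design have classical a.s. rate $u_n$. For a suitable $(a_i)$ and every model,*
$$\widehat t_n-t=O_{\rm a.s.}\big(u_{\lceil n^{1/4}\rceil}\big).$$
*If $u_n=n^{-s}$ with $0<s<1/4$, another choice of $(a_i)$ gives $O_{\rm a.s.}(n^{-s/(4-8s)})$.*

*(b) Let $0<s<1/4$ and $\theta>s/(4-8s)$. There is a real-valued design with classical a.co. rate $n^{-s}$, satisfying (H1)(ii) with $\phi_i=2\phi$, for which no sequence $(a_i)$ makes $n^\theta(\widehat t_n-t)$ bounded in probability in the reference model.*

Taking $s$ small in (b) shows that $n^{1/4}$ cannot be replaced in (a) by $n^\lambda$ for any $\lambda>1/4$.

The proofs rest on three lemmas. As in Delattre and Gaïffas [6], we first express the error through random occupation counts. In (1), call observation $i$ *retained* if $D_i<b_i$. Let $M$ be the number of retained observations and $\bar V$ the mean of their $V_i$, with $\bar V=1$ if $M=0$. For the recursive estimator we write $M_n$ and $\bar V_n$.

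**Lemma 1.** *The following hold with constants independent of $n$ and of the bandwidths.*

*(i) In every model there are $C,u_0>0$ such that, for $0<u\le u_0$,*
$$\mathbb P(|\widehat t-t|>Cu\mid X)\le2e^{-Mu^2}\quad\text{on }\{\bar V\le u\}.$$

*(ii) In the reference model there is $c_*\in(0,1)$ such that, for $u\ge0$,*
$$\mathbb P\big(\widehat t>c_*(\bar V+M^{-1/2})+u\mid X\big)\ge c_*e^{-Mu^2}\quad\text{on }\{M\ge1\}.$$

In particular, in the reference model,
$$\mathbb P(\widehat t>c_*v/2\mid X)\ge c_*\quad\text{if at least half of the retained observations have }V_i\ge v.\tag{2}$$
This includes the case $M=0$.

**Lemma 2.** *If $(a_i)$ is nonincreasing, then $M_n\ge N_n(a_n)$. Moreover, for $1\le k\le M_n$ and $m\ge1$,*
$$\bar V_n\le\frac1k\sum_{i\le k}a_i^\beta,\qquad \bar V_n\le a_m^\beta+\frac m{M_n}.$$

**Lemma 3.** *If a design has classical a.co. rate $u_n$, there is $H>0$ such that, with $r_n=(Hu_n)^{1/\beta}$,*
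$$\sum_n\mathbb E\exp\{-H^2u_n^2N_n(r_n)\}<\infty.\tag{3}$$
*If it has classical a.s. rate $u_n$, there is $H>0$ such that, almost surely,*
$$N_n(r_n)\ge(Hu_n)^{-2}\quad\text{for all large }n.\tag{4}$$

We also use Chernoff's bound: a sum of independent indicators with mean $m$ is smaller than $m/2$ with probability at most $e^{-m/8}$. Under (S), for $m>1$, let $\varrho(m)$ be the smallest radius with $\phi(\varrho(m))=1/m$. Then $\varrho(m)^\beta\asymp(\log m)^{-\gamma}$ as $m\to\infty$.

### Proof of Theorem 1

The design has rare, long episodes. During an episode it comes very close to $x$ often enough for the classical estimator, but it visits a more distant ring much more often. The early, wide windows of the recursive estimator fill with points of this ring.

*Step 1: construction.* Fix $p>1+2\gamma$. For $j\ge j_0$, put
$$\lambda_j=2^j,\qquad n_j=2^{\lambda_j},\qquad m_j=\lambda_j^{p+4},$$
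where $j_0\geq2$ is so large that $\sum_{j\ge j_0}m_j/n_j\le1/16$. Consider the disjoint sets
$$I_j=\{d(x,\cdot)<\varrho(n_j)\},\qquad R_j=\{\varrho(2m_j)\le d(x,\cdot)<\varrho(m_j)\},\qquad O=\{d(x,\cdot)\ge\varrho(2)\}.$$
Their $\mu$-measures are $1/n_j$, $1/(2m_j)$ and $1/2$. Define
$$\mu_j=\frac{\lambda_j^{p+1}}{n_j}\,\mu(\cdot\mid I_j)+\frac1{\lambda_j}\,\mu(\cdot\mid R_j)+\Big(1-\frac{\lambda_j^{p+1}}{n_j}-\frac1{\lambda_j}\Big)\mu(\cdot\mid O).$$
Then $\mu_j\le m_j\mu$.

Independently for all $j\ge j_0$ and $l\in\mathbb Z$, declare $\{l,\dots,l+n_j-1\}$ an *episode of type $j$* with probability $n_j^{-2}$. The expected number of episodes containing a given time is $\sum_j1/n_j\le1/16$. Let $S_i$ be the largest type of an episode containing $i$, with $S_i=0$ if there is none. Since $\mathbb P(S_1=j)\le1/n_j$, the formula
$$\mu_0=\frac{\mu-\sum_{j\ge j_0}\mathbb P(S_1=j)\mu_j}{\mathbb P(S_1=0)}$$
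defines a probability measure with $\mu/2\le\mu_0\le2\mu$. Given the episodes, draw the $X_i$ independently, $X_i$ with law $\mu_{S_i}$. The resulting sequence is stationary with marginal $\mu$.

Resample the episodes that start at times $l\le0$. This yields a copy of $(X_i)_{i\ge m}$ that is independent of $(X_i)_{i\le0}$. It differs from the original with probability at most $2\sum_{n_j>m}1/n_j\le4/m$. Hence $\alpha_X(m)\le4/m$, and $X$ is ergodic.

The conditional law of $X_i$ given $\mathfrak F_{i-1}$ is a mixture of $\mu_0$ and the $\mu_j$. The weight of $\mu_0$ is almost surely positive, because $\mathbb P(S_1=\dots=S_i=0)>0$ and every $\mu_j$ is absolutely continuous with respect to $\mu_0$. Put $\bar\phi(r)=\sup_j\mu_j(d(x,\cdot)<r)$, the index $0$ included. Each term tends to $0$ with $r$, and for $j\ge j_0$ and $r\le\varrho(2)$ it is at most $2/\lambda_j$. Thus $\bar\phi(0+)=0$, and (H1)(ii) holds with $\phi_i=\bar\phi$.

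*Step 2: proof of (a).* Take $h_n=\varrho(\sqrt n)$. Call an episode *long* if its length exceeds $n^{4/5}$, and *short* otherwise. We discard three events whose probabilities are summable in $n$.

1. *Two long episodes meet $[1,n]$.* The expected number of long episodes meeting $[1,n]$ is at most $\sum_{n_j>n^{4/5}}(n+n_j)n_j^{-2}\le4n^{-3/5}$. By independence, the event has probability at most $16n^{-6/5}$.

2. *Short episodes cover more than $n/4$ points of $[1,n]$.* Let $Z$ be the sum of the sizes of their intersections with $[1,n]$. It is a sum of independent variables with values in $[0,n^{4/5}]$, and $\mathbb EZ\le n/16$. Hence $\mathbb Ee^{Z/n^{4/5}}\le e^{n^{1/5}/8}$, and $\mathbb P(Z>n/4)\le e^{-n^{1/5}/8}$.

3. *An episode of a type $j$ with $n_j/\lambda_j>n$ meets $[1,n]$.* The sum over $n$ of these probabilities is at most $\sum_j(n_j/\lambda_j)(2/n_j)<\infty$.

Condition on the episodes, outside these three events, with $n$ large. If at least $n/2$ indices $i\le n$ have $S_i=0$, then $N_n(h_n)$ has conditional mean at least $\sqrt n/4$.

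Otherwise the only long episode, of type $j$ say, covers at least $n/4$ indices, and $S_i=j$ at each of them. We then have $n_j\ge n/4\ge\sqrt n$ and $n\ge n_j/\lambda_j$. So $I_j$ lies in the ball of radius $h_n$, and the conditional mean of $N_n(h_n)$ is at least
$$\frac n4\cdot\frac{\lambda_j^{p+1}}{n_j}\ge\frac{\lambda_j^p}4\ge c(\log n)^p.$$

By Chernoff's bound, $\sum_n\mathbb P(N_n(h_n)<c(\log n)^p)<\infty$ for some $c>0$. Since $p-2\gamma>1$, Lemma 1(i) with $u=h_n^\beta$ proves (a).

*Step 3: proof of (b).* Fix $(a_i)$ and put
$$G_j=\#\{i\le n_j/4:\ \phi(a_i)\ge1/m_j\},\qquad w_j=\tfrac12c_*\,\varrho(2m_j)^\beta .$$
For $n_j/4\le n\le n_j/2$ we have $w_j\asymp j^{-\gamma}\asymp(\log\log n)^{-\gamma}$. It therefore suffices to show that
$$\sum_j\ \sum_{n=n_j/4}^{n_j/2}\mathbb P(\widehat t_n>w_j)=\infty.\tag{5}$$

*Suppose first that $G_j\le\lambda_j^{p+3}$ for all large $j$.* At time $n_j/4$, the expected number of retained observations with $D_i<\varrho(m_j)$ is
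$$\sum_{i\le n_j/4}\min\Big(\phi(a_i),\frac1{m_j}\Big)\le\sum_{l\ge j}\frac{G_{l+1}}{m_l}\le\sum_{l\ge j}\frac{2^{p+3}}{\lambda_l}\longrightarrow0.$$
For the first inequality, assign $i$ to the smallest $l\ge j$ with $\phi(a_i)\ge1/m_{l+1}$. By (2), $\mathbb P(\widehat t_{n_j/4}>w_j)\ge c_*/2$ for large $j$, and (5) follows.

*Suppose now that $G_j>\lambda_j^{p+3}$ for infinitely many $j$,* and take such a $j$. Let $E_j$ be the event that $S_i=j$ for $1\le i\le n_j/2$. It occurs if an episode of type $j$ starts in $(-n_j/2,0]$ and no episode of higher type meets $[1,n_j]$. These two events are independent, with probabilities at least $1/(4n_j)$ and $1/2$. Thus $\mathbb P(E_j)\ge1/(8n_j)$.

Given $E_j$, the first $n_j/2$ covariates are i.i.d. with law $\mu_j$. Among the indices counted by $G_j$, the number with $X_i\in R_j$ is binomial with mean greater than $\lambda_j^{p+2}$, and all these observations are retained. The number of $i\le n_j/2$ with $X_i\in I_j$ has mean at most $\lambda_j^{p+1}$. For large $j$, the Chernoff and Markov inequalities show that the first number exceeds the second with conditional probability at least $1/2$.

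When this happens, at every time $n\in[n_j/4,n_j/2]$ at least half of the retained observations have $D_i\ge\varrho(2m_j)$. By (2), the inner sum in (5) is at least
$$\frac{n_j}4\cdot\frac1{8n_j}\cdot\frac{c_*}2=\frac{c_*}{64}.$$
This holds for infinitely many $j$, which proves (5). ∎

### Proof of Theorem 2

(a) Take $a_i=r_i$ from Lemma 3. By Markov's inequality,
$$\mathbb P(N_n(r_n)<k_n)\le e^{H^2}\,\mathbb E\exp\{-H^2u_n^2N_n(r_n)\},$$
which is summable by (3). On the complementary event, Lemma 2 gives $\bar V_n\le Hv_n$. Lemma 1(i), with $u=Hv_n\ge Hu_n$, then bounds the conditional probability of an error larger than $CHv_n$ by $2\exp\{-H^2u_n^2N_n(r_n)\}$. We conclude by (3).

(b) Choose $\sigma>0$ with $(1+\epsilon)(1-3\sigma)-3\sigma>1$, and take $a_i=\varrho(2i^\sigma)$. Put $q=\lceil n^\sigma\rceil$ and $\Delta=\lfloor n/q^3\rfloor$. Split the times $\Delta,2\Delta,\dots,q^3\Delta$ into $q$ groups of size $q^2$. Repeated use of the definition of $\alpha_X$ shows that a given group contains no time with $D_i<a_n$ with probability at most
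$$(1-\phi(a_n))^{q^2}+q^2\alpha_X(\Delta)\le e^{-q/2}+q^2\alpha_X(\Delta).$$
Hence $\mathbb P(N_n(a_n)<q)\le qe^{-q/2}+q^3\alpha_X(\Delta)$, which is summable. On the complementary event, Lemma 2 gives $M_n\ge n^\sigma$ and $\bar V_n\le q^{-1}\sum_{i\le q}a_i^\beta\le C(\log n)^{-\gamma}$. Lemma 1(i) completes the proof. ∎

### Proof of Theorem 3(a)

By (4), there is $m_0$ such that the set of trajectories
$$\Omega_0=\{N_T(r_T)\ge(Hu_T)^{-2}\ \text{ for all }T\ge m_0\}$$
has probability greater than $1/2$. By Birkhoff's theorem, almost surely for large $n$, at least $n/4$ integers $l\in[0,n/2]$ satisfy $(X_{l+i})_{i\ge1}\in\Omega_0$.

Let $0<b<1$, $a_i=r_{\lceil i^b\rceil}$ and $T=\lceil n^b\rceil$. For large $n$ and each such $l$, the window $(l,l+T]$ lies in $[1,n]$ and contains at least $(Hu_T)^{-2}$ indices with $D_i<r_T$. An index belongs to at most $T$ windows. Therefore, almost surely for large $n$,
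$$M_n\ge N_n(r_T)\ge\frac n{4H^2Tu_T^2}.\tag{6}$$

For the first assertion take $b=1/2$, and put $w_n=u_{\lceil n^{1/4}\rceil}\ge u_T$. By (6) and Lemma 2 with $m=T$,
$$\bar V_n\le Hw_n+Cu_T^2\le Cw_n,\qquad M_nw_n^2\ge c\sqrt n .$$

For the second take $b=1/(2-4s)$, and put $w_n=n^{-bs/2}=n^{-s/(4-8s)}$. Now (6) gives $M_n\ge c\sqrt n$. Since $a_i^\beta\le Hi^{-bs}$ and $bs<1/4$, Lemma 2 gives $\bar V_n\le Cw_n$. Moreover $M_nw_n^2\ge cn^{1/4}$.

In both cases we conclude by Lemma 1(i) and the Borel–Cantelli lemma, applied conditionally on $X$. ∎

### Proof of Theorem 3(b)

*Step 1: construction.* Choose successively $\nu$, $\Gamma$ and $\epsilon>0$ such that
$$\frac1{4\theta}<\nu<\frac1s-2,\qquad\frac1{\nu\theta}<\Gamma<4,\qquad\eta:=1-3\epsilon>\frac\Gamma4 .$$
For $k\ge k_0$, put
$$z_k=(1+\epsilon)^k,\qquad p_k=e^{-z_k},\qquad\pi_k=e^{-\epsilon z_k},\qquad n_k=\lfloor e^{\Gamma z_k}\rfloor,$$
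where $k_0$ is so large that $\sum_{k\ge k_0}\pi_k\le1/2$.

Let $(\zeta_k(i))_i$, $k\ge k_0$, be independent stationary Markov chains on $\{0,1\}$. At each step, $\zeta_k$ is redrawn from a fair coin with probability $1/(2n_k)$, and is otherwise unchanged. Given the chains, draw $U_1,U_2,\dots$ independently as follows. For each $k$, let $U_i=p_k$ with probability $\pi_k\zeta_k(i)$. With the remaining probability, which is at least $1/2$, let $U_i$ be uniform on $(0,1)$.

Set $x=0$ and $X_i=U_i^{1/(\nu\beta)}$, so that $V_i=U_i^{1/\nu}$. This sequence is a factor of a countable product of mixing systems, hence it is stationary and ergodic. For $0<v\le1$, both $\mathbb P(U_i<v\mid\mathfrak F_{i-1})\ge v/2$ and
$$\mathbb P(U_i<v\mid\mathfrak F_{i-1})\le v+\sum_{p_k<v}\pi_k\le2\,\mathbb P(U_i<v)$$
hold. This is (H1)(ii) with $\phi_i=2\phi$.

For $h_n=n^{-s/\beta}$, the conditional mean of $N_n(h_n)$ given the chains is at least $n^{1-s\nu}/2$, and $1-s\nu>2s$. Chernoff's bound and Lemma 1(i) give the classical a.co. rate $n^{-s}$.

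*Step 2: a constraint on the bandwidths.* Suppose that $n^\theta\widehat t_n$ is bounded in probability for some $(a_i)$. Put $\omega_i=a_i^{\nu\beta}$, so that observation $i$ is retained exactly when $U_i<\omega_i$. Define
$$G(n,k)=\#\{i\le n:\omega_i>p_k\},\qquad G_k=G(n_k,k),\qquad\Lambda_k=\sum_{i\le n_k}\min(\omega_i,p_k).$$
We claim that
$$64\Lambda_k\ge\pi_k\max(1,G_k)\quad\text{for all large }k.\tag{7}$$

Fix an integer $J\geq 1$ with $\epsilon(1+\epsilon)^J>\Gamma$. Then $n_k\sum_{l>k+J}\pi_l\to0$. Let $E_k$ be the event that, throughout $[1,n_k]$, we have $\zeta_k=1$ and $\zeta_{k+1}=\dots=\zeta_{k+J}=0$. Its probability is at least $4^{-J-1}$.

At time $n_k$, let $N'$ and $N''$ count the retained observations with $U_i<p_k$ and with $U_i=p_k$ respectively. Condition on the chains, within $E_k$. Then $N'$ has mean at most $\Lambda_k+o(1)$, and $N''$ is binomial with parameters $G_k$ and $\pi_k$. If (7) fails at a large $k$, one of two cases holds.

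- $\Lambda_k\le1/4$. Then $N'=0$ with probability at least $1/2$.
- $\Lambda_k>1/4$ and $\pi_kG_k>64\Lambda_k$. Then $\mathbb P(N'>8\Lambda_k)\le1/4$ by Markov's inequality, and $\mathbb P(N''<\pi_kG_k/2)\le1/4$ by Chebyshev's inequality.

In both cases $N''\ge N'$ with conditional probability at least $1/2$. Hence (2) gives
$$\mathbb P\big(\widehat t_{n_k}>c_*p_k^{1/\nu}/2\big)\ge c_*4^{-J-1}/2 .$$
Since $\Gamma\theta>1/\nu$, we have $n_k^\theta p_k^{1/\nu}\to\infty$. The last inequality can therefore hold for only finitely many $k$. This proves (7).

*Step 3: the constraint cannot be met.* The recurrence obtained below is a version of the one behind the optimal ratio $4$ in online bidding (see Chrobak et al. [5]).

Assigning each $i$ to the smallest $l\ge k$ with $\omega_i>p_{l+1}$, we get
$$\Lambda_k\le\sum_{l\ge k}p_l\,G(n_k,l+1).$$
For large $k$ we have $\sum_{l\ge k}\pi_l<1/64$. Some $l\ge k$ therefore satisfies $p_lG(n_k,l+1)\ge64\pi_l\Lambda_k$. Put $m=l+1$. Since $\pi_l\pi_k/p_l\ge e^{(1-2\epsilon)z_l}\ge e^{\eta z_m}$, inequality (7) yields
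$$e^{\eta z_m}\max(1,G_k)\le G(n_k,m)\le\min(n_k,G_m).$$

Let $y_k=z_k^{-1}\log\max(1,G_k)\in[0,\Gamma]$. Taking logarithms gives
$$\eta z_m+y_kz_k\le\Gamma z_k,\qquad\eta z_m+y_kz_k\le y_mz_m .$$
By the first inequality, $y_k<\Gamma$ and $z_k/z_m\ge\eta/(\Gamma-y_k)$. The second inequality, together with $y(\Gamma-y)\le\Gamma^2/4$, then gives
$$y_m\ge\frac{\eta\Gamma}{\Gamma-y_k}\ge\max\Big(\eta,\ \frac{4\eta}\Gamma\,y_k\Big).$$
Every large $k$ has such a successor $m>k$, and $4\eta/\Gamma>1$. Iterating shows that $(y_k)$ is unbounded, a contradiction. ∎

## 4. Discussions and conclusion

The result of [3] combines ergodic data, a recursive estimator and almost complete convergence. We consider each in turn.

– *On the ergodic hypothesis.* In the design of Theorem 1, take $a_i=\varrho(2i^{1/4})$ and $\phi_i=\bar\phi$, so that $\phi\le\phi_i\le1$. In the notation of [3], $cn^{3/4}\le n\psi_n\le\varphi_n\le n$. Thus (H4) of [3] holds, and splitting the bias term at $i=\sqrt n$ shows that the rate stated there is $O((\log n)^{-\gamma})$. In the reference model, every hypothesis of [3] other than (H1)(iii) is satisfied, and the conclusion fails. Hence (H1)(iii) cannot be replaced by ergodicity, nor by strong mixing at rate $1/m$.

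– *On the recursive form.* Our lower bounds concern the estimator of [3], in which all retained observations have comparable weights. For logarithmic rates, a reweighting that keeps the sums recursive removes the loss.

**Corollary 1.** *Let a design have classical a.co. rate $u_n\asymp(\log n)^{-\gamma}$. Replace $K(D_i/a_i)$ by $iK(D_i/a_i)$ in $\widehat t_n$, and take $a_i=r_{\lceil i/2\rceil}$ with $r_i$ as in Lemma 3. In every model, the resulting error is $O_{\rm a.co.}(u_n)$.*

*Proof.* Put $T=\lceil n/2\rceil$ and $W_i=(i/n)K(D_i/a_i)$. Let $N'$ count the indices in $(n-T,n]$ with $D_i<r_T$. Then $\sum W_i\ge\kappa N'/2$ and $\sum W_i^2\le\sum W_i$. The indices $i\le n^{1/3}$ have total weight at most $n^{-1/3}$, and the other retained observations have $V_i\le Cu_n$. So, if $N'\ge1$, the weighted mean of the $V_i$ is at most $Cu_n$.

For $C'$ and $n$ large, the proof of Lemma 1(i) now bounds the conditional probability of an error above $C'u_n$ by $2\exp(-H^2u_T^2N')$. This bound is trivial when $N'=0$. By stationarity, $N'$ has the law of $N_T(r_T)$, and (3) applies. ∎

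– *On the mode of convergence.* By Theorem 3(a), the recursive estimator attains $(\log n)^{-\gamma}$ almost surely on the design of Theorem 1. The passage from $n$ to $\log n$ is thus due to almost complete convergence. Power rates can deteriorate even in probability. For instance, if the classical a.s. exponent is $\beta/(2\beta+q)$ with $q>2\beta$, the exponent that the recursive estimator can guarantee over all such designs is exactly $\beta/(4q)$. We do not claim that Theorem 2(a) is sharp for power rates.

**Remark 1.** Under (S), no estimator improves on $(\log n)^{-\gamma}$ in the minimax sense, whatever the dependence (compare [11]). With probability at least $1-1/n$, no $D_i$ with $i\le n$ is smaller than $\varrho(n^2)$. On this event, replacing $V_i$ by $\max(V_i,\varrho(n^2)^\beta)$ in the reference model leaves the data unchanged. The replacement preserves the constants in (A2) and moves $t$ by $\varrho(n^2)^\beta\asymp(\log n)^{-\gamma}$.

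## Appendix

Write $W_i=K(D_i/b_i)$. Note that $\widehat t>y$ if and only if $\widehat F(y)<\alpha$.

**Proof of Lemma 1.** All probabilities in this proof are conditional on $X$.

(i) By (A2), there are $f_0,L>0$ such that, on $[t-\delta,t+\delta]$, the density of $F^x$ is at least $f_0$ and $|F^{X_i}-F^x|\le LV_i$. Take $C=(L+1)/(\kappa f_0)$ and $u_0=\min(1/2,\delta/C)$. On $\{\bar V\le u\}$ we have $M\ge1$ and
$$\mathbb E\widehat F(t+Cu)\ge\alpha+f_0Cu-L\bar V/\kappa\ge\alpha+u/\kappa .$$
Likewise $\mathbb E\widehat F(t-Cu)\le\alpha-u/\kappa$. Since $(\sum W_i)^2/\sum W_i^2\ge\kappa^2M$, Hoeffding's inequality at these two points gives the claim.

(ii) The distribution function of $\xi_1$ is $1$-Lipschitz. There is $c_0\in(0,\alpha/2]$ with $\mathbb P(\xi_1\le-v)\le\alpha-c_0v$ for $0\le v\le1$. Let $y=c_*(\bar V+M^{-1/2})$, where $c_*\le\min(c_0\kappa,(1-\alpha)/4)$. Then
$$\mathbb P(Y_i\le y)\le q_i:=\alpha+y-c_0V_i\in[\alpha/2,(1+\alpha)/2].$$
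Dominate the indicators $\mathbf 1_{\{Y_i\le y\}}$ by independent Bernoulli variables $\chi_i$ with means $q_i$, and put $Z=\sum W_i(\chi_i-q_i)$.

We have $cM\le\mathbb EZ^2\le M$ and $\mathbb EZ^4\le3M^2$. Hölder's inequality gives $\mathbb EZ^-=\frac12\mathbb E|Z|\ge c\sqrt M$. By the Paley–Zygmund inequality, $\mathbb P(Z<-c_1\sqrt M)\ge c_1$, where $c_1\in(0,1)$ depends only on $\alpha$ and $\kappa$. On the other hand,
$$\sum W_i(q_i-\alpha)\le yM-c_0\kappa\bar VM\le c_*\sqrt M .$$
Choosing also $c_*\le c_1^2$, we obtain $\mathbb P(\widehat t>y)\ge c_1$.

Let $\mathbb Q$ be the law obtained by adding $u$ to every retained response. Then $\mathbb Q(\widehat t>y+u)\ge c_1$ and $\mathbb E(d\mathbb Q/d\mathbb P)^2=e^{Mu^2}$. The Cauchy–Schwarz inequality gives $\mathbb P(\widehat t>y+u)\ge c_1^2e^{-Mu^2}$. ∎

**Proof of Lemma 2.** The first assertion follows from $a_i\ge a_n$ for $i\le n$. The $l$-th retained observation has index at least $l$, so its value of $V$ is at most $a_l^\beta$. The averages of a nonincreasing sequence are nonincreasing, which gives the first bound on $\bar V_n$. For the second, use $V_i\le1$ when $i\le m$, and $V_i\le a_m^\beta$ for retained $i>m$. ∎

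**Proof of Lemma 3.** Let $C$ be the constant in the classical rate, and put $P_n=\mathbb P(\widetilde t_n>Cu_n\mid X)$. In the a.co. case, $\sum_n\mathbb EP_n<\infty$. In the a.s. case, $P_n\to0$ almost surely, by conditional dominated convergence. Take $H=2C/c_*$, and let $n$ be so large that $Hu_n<1$. Below, $M$ and $\bar V$ refer to $\widetilde t_n$.

If $M=0$ or $\bar V+M^{-1/2}\ge Hu_n/2$, then $P_n\ge c_*$ by Lemma 1(ii).

Otherwise, Markov's inequality shows that at least half of the retained observations have $V_i<Hu_n$. Hence
$$N_n(r_n)\ge M/2\ge(Hu_n)^{-2}.$$
In this case Lemma 1(ii), with $u=Cu_n$, also gives $P_n\ge c_*\exp\{-2C^2u_n^2N_n(r_n)\}$.

In both cases $P_n\ge c_*\exp\{-H^2u_n^2N_n(r_n)\}$, which proves (3). If $P_n\to0$, the second case holds for all large $n$, which proves (4). ∎
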